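# The Squared Horizon in Off-Policy Control: A Cryptographic Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that linear features approximate the optimal action-value function to uniform error $\epsilon$. With effective horizon $H=1/(1-\gamma)$, the standard guarantees on the loss of the resulting policy are of order $\epsilon H^2$. For state aggregation, a suitable choice of sampling distribution removes one factor of $H$, and it is natural to ask whether the same can be done for general features. We study this question for agents that have a simulator and an off-policy distribution covering every policy. With unlimited computation, polynomially many samples suffice for a loss of $5\epsilon H$. Our main result is that, if Goldreich's local generator is pseudorandom at sufficient polynomial stretch, then *every* polynomial-time agent loses $\Omega(\epsilon H^2)$ on some problems, however it samples, reweights or plans. A subexponential learning-with-errors assumption gives the same bound up to logarithmic factors. The hard problems have action sets and coverage constants that grow with $H$. A convex method attains $3\epsilon H^2$ in polynomial time, so under these assumptions the second factor of the horizon is the price of efficient computation.

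## 1 Introduction

The quality of a Temporal Difference (TD) solution depends on the distribution from which states are sampled. Kolter [14] proposed to treat this distribution as a variable. For policy evaluation he described a convex set of distributions on which the TD fixed point has an a priori error bound, linear in the horizon $H$ for a given distribution mismatch. He also suggested that the technique might extend to policy iteration, and later work has developed reweighting methods for control [20, 24]. The appeal of this program is that it offers a strong guarantee and an efficient algorithm together.

In control, the main quantitative issue is the power of $H$. The classical bounds for approximate value and policy iteration are quadratic, and they are tight for those algorithms [3, 23]. Planning by approximate linear programming needs only the optimal value function to be approximable, and its bound is again of order $\epsilon H^2$ [22]. Linear bounds are known in terms of stronger error measures, which cover every iterate [21] or the values of all policies [26]. They are also known for state aggregation: Van Roy [25] saved a factor of $H$ by choosing the projection weights, and optimistic Q-learning obtains a similar saving efficiently [7]. It is therefore reasonable to hope that some way of optimizing the distribution gives loss $O(\epsilon H)$ for arbitrary features.

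In this paper we show that, under cryptographic assumptions, no efficient method does. We give the agent a simulator and a sampling distribution that covers all policies, and we allow it time polynomial in all problem parameters. The worst-case loss is then as follows.

| Resources | Loss | Condition |
|---|---|---|
| Polynomial samples, unlimited time | at most $5\epsilon H$ | none |
| Polynomial time | at most $3\epsilon H^2$ | none |
| Polynomial time | $\Omega(\epsilon H^2)$ | local pseudorandom generators |
| Polynomial time | $\Omega(\epsilon H^2/\log^3H)$ | subexponential learning with errors |

The lower bounds are our contribution. The upper bounds adapt standard arguments, and we prove them so that all four statements refer to one model.

Earlier negative results concern different obstacles. Minimizing the Bellman residual is NP-hard [18], but an agent need not solve that particular problem. The lower bounds of Du et al. [8] and Foster et al. [9] are statistical, and rely on the absence of coverage and of a simulator, respectively. The closest result is the computational-statistical gap of Kane et al. [12], for exactly linear value functions without coverage. In our model the exactly linear case is easy, and computation instead determines how much an approximation error is amplified. To our knowledge, a quadratic amplification had not been shown to be necessary for all efficient algorithms.

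## 2 Preliminaries and Background

We consider a finite Markov Decision Process (MDP) $(S,A,P,R,\gamma)$ with rewards $R(s,a)\in[-1,1]$, initial distribution $\rho$ and horizon $H=1/(1-\gamma)$. The optimal action-value function $Q^\star$ is the unique fixed point of
$$(\mathcal TQ)(s,a)=R(s,a)+\gamma\,\mathbf E_{s'\sim P(\cdot|s,a)}\max_{a'}Q(s',a').$$
We write $V^\star(s)=\max_aQ^\star(s,a)$, $\pi^\star$ for an optimal policy, $J(\pi)$ for the expected discounted return from $\rho$, and $\mu_\pi$ for the normalized discounted occupancy of $\pi$.

A *problem* consists of an MDP, features $\phi(s,a)\in\mathbb R^k$ of norm at most one (the rows of $\Phi$), a distribution $\nu$ on $S$, and numbers $\epsilon\in(0,1]$ and $B,C\ge1$, subject to two conditions.

- **Approximation.** Some $w^\circ$ with $\|w^\circ\|_2\le B$ satisfies $\|\Phi w^\circ-Q^\star\|_\infty\le\epsilon$.
- **Coverage.** Every policy started from $\rho$, possibly history dependent, satisfies $\Pr[s_t=s]\le C\nu(s)$ for all $t$ and $s$.

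The *size* of a problem is
$$Z=k+|A|+H+B+C+1/\epsilon+\log|S|.$$

An *agent* is a randomized algorithm that is told these parameters and acts in one episode started from $\rho$. States are presented by their indices in $\{1,\dots,|S|\}$. Before each action the agent may draw states from $\rho$ or $\nu$. It may also query any pair $(s,a)$, receiving $\phi(s,a)$, $R(s,a)$ and a fresh next state. Its *loss* is $J(\pi^\star)$ minus its expected discounted return. It *runs in time* $Z^p$ if it takes at most $Z^p$ steps before each action.

This definition includes any method that alternates efficient distribution optimization with polynomially many TD, least-squares or policy improvement steps. It also includes methods that use nonlinear predictors or plan at decision time. In the upper bounds we count arithmetic operations.

### 2.1 Error bounds without a time limit

The following bound combines the classical Bellman residual argument [27] with repeated sampling of next states, as in [16].

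**Theorem 1.** *There is an agent that makes $\mathrm{poly}(Z)$ queries before each action, uses unlimited computation, and has loss at most $5\epsilon H$ on every problem.*

*Proof.* For any $Q$, put $V(s)=\max_aQ(s,a)$ and $\delta=\mathcal TQ-Q$. Telescoping gives, for every stationary $\pi$,
$$J(\pi)-\mathbf E_\rho V=H\,\mathbf E_{\mu_\pi}[\delta(s,a)+Q(s,a)-V(s)].$$
Applying this to $\pi^\star$ and to a policy $\pi$ greedy for $Q$, we get
$$J(\pi^\star)-J(\pi)\le H\big(\mathbf E_{\mu_{\pi^\star}}\delta-\mathbf E_{\mu_\pi}\delta\big).\tag{1}$$

Take an $(\epsilon/20)$-net of the ball of radius $B$, with at most $(60B/\epsilon)^k$ points, and define
$$\mathcal L(w)=\mathbf E_{s\sim\nu}\max_a\big(|(\mathcal T\Phi w-\Phi w)(s,a)|-2.1\epsilon\big)_+ .$$
The net point nearest $w^\circ$ approximates $Q^\star$ to within $1.05\epsilon$, so it has $\mathcal L=0$. Estimate $\mathcal L$ from $N$ states drawn from $\nu$, with $N$ successors for each state and action. By Hoeffding's inequality and a union bound, some $N=\mathrm{poly}(Z)$ gives error at most $\epsilon/(10C)$ on the whole net, with probability at least $1-\epsilon/10$. On this event the empirical minimizer has $\mathcal L\le\epsilon/(5C)$. By (1) and coverage, its greedy policy loses at most $2H(2.1\epsilon+0.2\epsilon)$. The failure event adds at most $2H\epsilon/10$. $\square$

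### 2.2 Cryptographic assumptions

The only expensive step above is a search over efficiently checkable candidates, so a lower bound on time needs a complexity assumption. Either of the following will serve.

The first concerns Goldreich's generator [10]. Fix a predicate $g:\{0,1\}^m\to\{0,1\}$. An *example* for a key $z\in\{0,1\}^n$ is a pair $(e,g(z_{e_1},\dots,z_{e_m}))$, where $e$ is a uniform $m$-tuple of distinct indices. In a *random example* the second component is an independent fair bit.

**Assumption 1.** *For every $\lambda>0$ there are $m\ge2$, a predicate $g$ on $m$ bits, and an integer $\sigma$ with $\lambda\sqrt m\log_2m\le\sigma\le m$, such that the following holds. Every randomized polynomial-time test has advantage at most $1/3$, for all large $n$, in distinguishing $n^\sigma$ examples for one uniform key from $n^\sigma$ random examples.*

The usual conjecture is stronger and takes $\sigma$ proportional to $m$. See [1, 2] for candidate predicates and evidence, and [5] for its use in learning theory.

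The second assumption is a subexponential form of Regev's learning with errors [19].

**Assumption 2.** *There are an efficiently computable modulus $n^4\le q\le\mathrm{poly}(n)$ and an efficiently samplable noise distribution on the integers in $[-n^2,n^2]$ with the following property. For one uniform key $z\in\mathbb Z_q^n$ and independent uniform $\alpha\in\mathbb Z_q^n$, every test running in time $2^{n^{0.7}}$ has advantage at most $2^{-n^{0.7}}$, for all large $n$, in distinguishing samples $(\alpha,\langle\alpha,z\rangle+\text{noise})$ from uniform samples.*

The standard candidate for the noise is a truncated discrete Gaussian of width $n$, for which the known attacks take time $2^{\Omega(n)}$.

## 3 A counterexample for all efficient methods

**Theorem 2.** *Fix $p\ge1$.*

*(a) Under Assumption 1 there is $c_p>0$ such that, for every agent running in time $Z^p$ and every sufficiently large integer $H$, some problem with horizon $H$ gives the agent loss at least $c_p\,\epsilon H^2$.*

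*(b) Under Assumption 2, for every agent running in time $Z^p$, there are problems with arbitrarily large $H$ on which its loss is at least $\epsilon H^2/(20\log_2^3H)$.*

*In both cases $\nu$ is uniform and the loss is at least $H/2$.*

In case (a) the problems have $\epsilon=O(1/H)$. The agent of Theorem 1 thus loses a constant in total, while the efficient agent loses a constant at every step.

The construction has two regions. The episode starts in a *trap* that costs one unit per step, and the agent leaves early only by guessing $K$ hidden labels in a row. The optimal policy does so at once. Ordinarily, linearity of $Q^\star$ would let the agent learn the right actions by regressing backward from the exit. We prevent this with a *prize region* after the exit, which pays rewards of size $\epsilon$ that the agent cannot find. Over $H$ steps these rewards add up to a hidden exit value as large as the values inside the trap, which accounts for one factor of $H$. Remaining in the trap accounts for the other.

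The main difficulty is to make $Q^\star$ linear inside the trap without revealing anything. We encrypt the value and the label of each state, and let each action be a guess at the few key entries needed for decryption. A low-degree polynomial in the key checks the guess, so the maximum in Bellman's equation performs the decryption.

Several ingredients come from earlier work. Encrypted states are used in the lower bound of [11], and hiding structure in a very large state space follows [9]. Enumerating the inputs of a local predicate appears in [5], and the use of low-degree approximation in hardness of learning appears in [4].

### 3.1 The decision process

A *table cipher* has a random key in the form of a table $X:\Gamma\to\Sigma$, and a set $E\subseteq\Gamma^m$ of index tuples, with $m\ge2$. To encrypt a message $(u,\ell)\in[M]\times[L]$, we draw $e\in E$ and coins $\xi\in\Xi$ uniformly, and output $e$ together with
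$$y=\mathrm{enc}(X,e,(u,\ell),\xi)\in Y.$$
Decryption reads only the entries $X(e)=(X(e_1),\dots,X(e_m))$. That is, a public function $\mathrm{dec}:Y\times\Sigma^m\to[M]\times[L]$ always satisfies $\mathrm{dec}(y,X(e))=(u,\ell)$. By adding unused coins we may assume $|\Xi|\ge2^n$, where $n$ is the security parameter.

An adversary adaptively submits messages and receives either their encryptions or independent uniform elements of $E\times Y$. Its *advantage* is the absolute difference between its acceptance probabilities in the two cases.

Fix integers $K\ge1$ and $H\ge10K^2$, and a table cipher with $L=2K+1$ and $|\Sigma|^m\ge M$. Set
$$\gamma=1-1/H,\qquad\epsilon=10K^2/H,\qquad A=\Sigma^m,$$
and draw independent keys $X_1,\dots,X_H$.

**The checking polynomial.** We use the Chebyshev approximation of a conjunction [17]. Let $D=2\lceil\sqrt m\log_2(2L)\rceil$, let $\chi$ be the Chebyshev polynomial of degree $D/2$, and put
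$$f(t)=\chi\!\left(\tfrac t{m-1}\right)^2\Big/\chi\!\left(\tfrac m{m-1}\right)^2 .$$
We have $|\chi|\le1$ on $[0,1]$, while $\chi(\frac m{m-1})\ge\frac12(1+m^{-1/2})^{D/2}\ge L$. Therefore
$$f(m)=1,\qquad 0\le f(t)\le1/L\quad\text{for }t=0,\dots,m-1.\tag{2}$$

**Tickets.** A *ticket* is a tuple $x=(h,e,y,a)\in[H]\times E\times Y\times A$. Write $\mathrm{dec}(y,a)=(\hat u(x),\hat\ell(x))$, and define
$$W(x)=\hat\ell(x)\,f\big(\#\{t:a_t=X_h(e_t)\}\big),\qquad v(x)=\frac{W(x)+1}\gamma,\qquad\theta(x)=\frac{v(x)(1-\gamma^K)}{\epsilon\gamma^{K-1}}.\tag{3}$$
Since $0\le W\le L$ and $H\ge L+2$, we have $1\le v\le W+2\le5K$. Since $1-\gamma^K\le K/H$ and $\gamma^{K-1}\ge1/2$, we also have $0\le\theta\le1$.

**Trap states.** A trap state is a tuple $(h,j,\ell,u,e,\xi)$. It has a layer $h\in[H]$, a counter $0\le j<K$, a level $1\le\ell\le2j+3$ and a label $u\in[M]$. Its ciphertext is $y=\mathrm{enc}(X_h,e,(u,\ell),\xi)$. Action $a$ gives reward $-1$ and produces the ticket $x=(h,e,y,a)$. Put $j'=j+1$ if $\hat u(x)=u$, and $j'=0$ otherwise.

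- If $j'=K$ or $h=H$, the process leaves the trap and starts a prize round with ticket $x$.
- Otherwise it moves to a trap state with layer $h+1$, counter $j'$ and fresh uniform $u,e,\xi$. The new level $\ell'$ is $v(x)$ rounded at random to an adjacent integer, with $\mathbf E\ell'=v(x)$.

The new level is always in range. If $a=X_h(e)$, then $W(x)=\ell$ and $j'=j+1$, so $\ell'\le\ell+2\le2j'+3$. Every other action has $W(x)\le1$ by (2), so $\ell'\le3$. The episode starts with $h=1$, $j=0$, $\ell=1$ and uniform $u,e,\xi$.

**Prize states.** A prize state is a tuple $(x,i,b,u,\xi)$. It has a ticket $x$, a position $i\in[K]$, a prize bit $b$ and a label $u\in[M]$. A round starts at $i=1$ with $b\sim\mathrm{Bernoulli}(\theta(x))$. A fixed surjection $A\to[M]$ turns each action into a guess of the label. Put $b'=b$ if the guess equals $u$, and $b'=0$ otherwise.

- If $i<K$, the reward is zero and the process moves to position $i+1$ with bit $b'$.
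- If $i=K$, the reward is $\epsilon b'$ and a new round starts.

The ticket never changes, and $u$ and $\xi$ are redrawn uniformly at every step.

Finally, the states are indexed by a uniformly random bijection, and $\nu$ is uniform on $S$.

### 3.2 Approximation and coverage

**Lemma 1.** *For every choice of keys and indices, the construction is a problem in the sense of Section 2, with $J(\pi^\star)=1$ and*
$$k\le1+H(|\Gamma||\Sigma|+1)^D,\qquad B=k\big(1+L(2m+1)^D\big),\qquad C\le HKM\big(L+2|Y||A|\big).$$
*The features are computed from the ticket and, in the prize region, the position, without using the keys. On prize states, $0\le V^\star\le6K$.*

*Proof.* We claim that
$$Q^\star=W(x)\ \text{ in the trap},\qquad Q^\star=\epsilon\gamma^{K-i}b'+\gamma^{K-i+1}v(x)\ \text{ in the prize region}.\tag{4}$$
It suffices to check Bellman's equation. At a prize state the maximum of (4) over actions is $\epsilon\gamma^{K-i}b+\gamma^{K-i+1}v(x)$, which verifies the equation for $i<K$. The expected maximum at the start of a round is, by (3),
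$$\epsilon\gamma^{K-1}\theta(x)+\gamma^Kv(x)=v(x),$$
which verifies it for $i=K$.

At a trap state, the action $X_h(e)$ has $W=\ell\ge1$ and all others have $W\le1$, so the maximum is $\ell$. The expected maximum after producing ticket $x$ is therefore $v(x)$, whether or not the process leaves the trap. Since $-1+\gamma v(x)=W(x)$, the claim follows. So do the statements about $J(\pi^\star)$ and $V^\star$.

For the features, expand $f$ on the Boolean cube as
$$f(z_1+\dots+z_m)=\sum_{|I|\le D}c_I\prod_{t\in I}z_t.$$
Inclusion-exclusion and (2) give $|c_I|\le2^{|I|}$. Introduce a coordinate $0$, and a coordinate $(h,F)$ for each layer $h$ and each set $F\subseteq\Gamma\times\Sigma$ with $|F|\le D$. Let $w^\circ_0=1$. Let $w^\circ_{h,F}$ be one if $X_h$ agrees with every pair in $F$, and zero otherwise. Writing $\mathbf 1_{(\cdot)}$ for coordinate vectors, define
$$\psi(x)=\hat\ell(x)\sum_{|I|\le D}c_I\,\mathbf 1_{(h,\{(e_t,a_t):\,t\in I\})},\qquad\text{so that}\qquad\psi(x)^Tw^\circ=W(x).$$
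Use the features $\psi(x)$ in the trap and $\gamma^{K-i}(\psi(x)+\mathbf 1_0)$ in the prize region. By (4), the error is zero in the trap and is $\epsilon\gamma^{K-i}b'\le\epsilon$ in the prize region. These features have norm at most $1+L(2m+1)^D$. Dividing them by this number, and multiplying $w^\circ$ by it, gives the stated $B$.

For coverage, note that an episode visits each layer of the trap at most once, with a fresh uniform $e$. To occupy a given state at time $t$, it must have drawn that state's $e$ in that state's layer, and it must draw that state's $\xi$ at time $t$. Under any policy this has probability at most $1/(|E||\Xi|)$. We may thus take $C=|S|/(|E||\Xi|)$, and counting states gives the bound. $\square$

### 3.3 The agent stays in the trap

Say that the episode *exits early* if it leaves the trap from a layer $h<H$. Suppose the agent runs in time $Z^p$, and let $T=5HZ^p$. During the first $H$ steps of the episode, $T$ bounds both the number of transitions, simulated or executed, and the number of states encountered.

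**Lemma 2.** *Suppose that the operations of the cipher take time $\mathrm{poly}(Z)$. There is an adversary that requests at most $T$ encryptions, runs in time $\mathrm{poly}(T,Z)$, and has advantage $\eta$ satisfying*
$$\Pr[\text{early exit}]\le T^22^{-n}+2TM^{-K}+H\eta .$$
*The probability includes the choice of keys and indices.*

*Proof.* We change the interaction in four steps, following only the first $H$ steps of the episode.

*Step 1: removing repeated states.* Reveal the random bijection only as it is needed. Now treat every drawn state as a new node with a uniformly chosen unused index, and attach an independent uniform state to any unused index that the agent queries. The two interactions can be coupled to agree unless two nodes receive the same $\xi$, which has probability at most $T^22^{-n}$. The nodes now form a forest, and their indices carry no information. One tree is rooted at the initial state of the episode.

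*Step 2: removing the prizes.* Whenever a transition starts a round, set $b=0$ instead of drawing it. Prize states that are roots keep their uniformly drawn bits. The agent receives the same answers as before until some transition completes a changed round with all $K$ guesses correct.

In the new interaction, the labels in changed rounds affect nothing, so they are independent of all the guesses. A transition at position $K$ has a unique path back to the start of its round, and the guesses on this path are all correct with probability $M^{-K}$. This step therefore changes probabilities by at most $TM^{-K}$.

*Step 3: removing the ciphertexts.* The function $\theta$ is no longer used. The key $X_h$ now enters in only two places: the ciphertexts of trap nodes in layer $h$, and the levels of their children in layer $h+1$. The level of a node is used only as part of its encrypted message. Features, counters, rewards and exits are computed from tickets, labels and bits, without further use of the keys.

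For $0\le h\le H$, let $\mathcal G_h$ be the interaction in which every trap node in a layer above $h$ receives an independent uniform $y$. Then $\mathcal G_H$ is the result of Step 2. In $\mathcal G_h$ the levels above layer $h$ are never used, so $X_h$ is needed only for encryption.

Our adversary chooses $h\in[H]$ uniformly and generates $X_1,\dots,X_{h-1}$ itself. It simulates the interaction, obtains the pairs $(e,y)$ of trap nodes in layer $h$ from its oracle, and uses uniform pairs in higher layers. It can form every message that it submits, since the levels in layer $h$ require only the earlier keys. It accepts if the episode exits early. With real encryptions it simulates $\mathcal G_h$, and with uniform answers it simulates $\mathcal G_{h-1}$. Averaging over $h$ gives
$$\big|\Pr\nolimits_{\mathcal G_H}[\text{early exit}]-\Pr\nolimits_{\mathcal G_0}[\text{early exit}]\big|=H\eta.$$

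*Step 4: guessing the labels.* The root of the episode's tree has counter zero, so an early exit in that tree requires $K$ consecutive correct guesses along a path. Modify $\mathcal G_0$ by disabling early exits in this tree. The two interactions agree until such a sequence first occurs. In the modified one, the trap labels of the tree affect nothing that the agent sees, because all ciphertexts are uniform. As in Step 2, the probability that such a sequence occurs is at most $TM^{-K}$.

Adding the four bounds proves the lemma. $\square$

### 3.4 Choosing the cipher

Lemma 2 needs an advantage of $o(1/H)$, whereas Assumption 1 supplies only $1/3$. We first close this gap.

**Lemma 3.** *Let $m,g,\sigma$ be as in Assumption 1 and put $\beta=\sigma/(5m)$. Every polynomial-time test given $\lceil n^{\sigma/5}\rceil$ examples has advantage at most $n^{-\beta}$ for all large $n$.*

*Proof.* Suppose that some test does better for infinitely many $n$. Let $t=\lceil n^{3\beta}\rceil$. Take $(nt)^\sigma$ examples with key length $nt$, and divide the key into $t$ blocks of length $n$. For large $n$, an index tuple lies inside a given block with probability at least $(2t)^{-m}$. Each block thus receives at least $4^{-m}n^{2\sigma/5}$ examples in expectation. By a Chernoff bound, with probability $1-o(1)$ every block receives at least $\lceil n^{\sigma/5}\rceil$. Keeping that many from each block yields $t$ independent instances of key length $n$.

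Run the test on these instances, and also on $t$ freshly generated random instances. Accept if the two acceptance frequencies differ by more than $n^{-\beta}/2$. By Chebyshev's inequality the error probability is $O(n^{2\beta}/t)=o(1)$ in both the keyed and the random case. This contradicts Assumption 1. $\square$

*Proof.* (of Theorem 2) In each case we choose a cipher and parameters such that $K^2=o(H)$ and the bound of Lemma 2 tends to zero as $n\to\infty$. We first check that this suffices.

Without an early exit, the agent pays $H(1-\gamma^H)\ge0.63H$ in the trap. Whenever it exits, its expected further return is at most $6K$ by Lemma 1. For large $n$ its expected return, averaged over keys and indices, is therefore at most $-H/2$. Since $J(\pi^\star)=1$, some fixed choice of keys and indices gives
$$\text{loss}\ \ge\ \frac H2\ =\ \frac{\epsilon H^2}{20K^2}.\tag{5}$$

*Case (a).* Take $m,g,\sigma$ from Assumption 1, for a constant $\lambda$ chosen below, and set
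$$r=\Big\lfloor\frac{\log_2n}m\Big\rfloor,\qquad M=2^r,\qquad K=m^2,\qquad H=\lfloor n^{\beta/2}\rfloor .$$
Let $\Gamma=[n]$ and $\Sigma=Y=\{0,1\}^{2r}$. Let $X$ be a uniform table, and let $E$ consist of the tuples of distinct indices. For large $n$ a message fits in $2r$ bits. Applying $g$ separately in each bit position, define
$$y=(u,\ell)\oplus g(X(e)),\qquad\mathrm{dec}(y,a)=y\oplus g(a).$$
Strings that encode no message are decoded as one fixed message.

The $2r$ bit positions of $X$ are independent keys of the generator. Replace their outputs by fair bits, one position at a time. Each replacement can be simulated from examples for one key, by generating the other keys and evaluating them on the same tuples. Choosing the position at random and applying Lemma 3, we find that a polynomial-time adversary with at most $n^{\sigma/5}$ requests has advantage $\eta\le2rn^{-\beta}$.

We now bound the size. We have $|\Sigma|\le n$, $|A|\le n^2$ and $D=O(\sqrt m\log m)$. Lemma 1 therefore gives $Z\le n^{c_0\sqrt m\log_2m}$ for large $n$, with an absolute constant $c_0$. Choose $\lambda=5c_0(p+2)$. Then
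$$T\le Z^{p+2}\le n^{\sigma/5}\le n^{m/5}.$$
Since $M^K\ge2^{-K}n^m$ and $H\eta\le2rn^{-\beta/2}$, all three terms in Lemma 2 tend to zero. Thus (5) holds, and we may take $c_p=1/(20m^4)$. As $n$ grows, $H$ takes every sufficiently large integer value.

*Case (b).* Let $n$ be a perfect cube, and set
$$m=n^{2/3},\qquad M=2,\qquad K=n,\qquad H=2^m.$$
Split the key $z\in\mathbb Z_q^n$ into blocks $z^{(1)},\dots,z^{(m)}$ of length $n^{1/3}$. Take $\Gamma=[m]\times\mathbb Z_q^{n^{1/3}}$ and $\Sigma=Y=\mathbb Z_q$, with table $X(t,\alpha')=\langle\alpha',z^{(t)}\rangle$. Each $\alpha\in\mathbb Z_q^n$ gives an index tuple with $e_t=(t,\alpha^{(t)})$, and these tuples form $E$. Then $\sum_tX(e_t)=\langle\alpha,z\rangle$.

There are $ML\le6n$ messages. With $\Delta=\lfloor q/(6n)\rfloor$, encrypt message number $\iota\in\{0,\dots,ML-1\}$ as
$$y=\langle\alpha,z\rangle+\iota\Delta+\text{noise},$$
drawing the noise from the coins $\xi$. Let $\mathrm{dec}(y,a)$ be the message whose multiple of $\Delta$ is nearest to $y-\sum_ta_t$ modulo $q$. Decryption is always correct for large $n$, since $\Delta>2n^2$.

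Here $D$ and $\log(|\Gamma||\Sigma|)$ are both $O(n^{1/3}\log n)$, and $\log|A|=O(n^{2/3}\log n)$. Hence $\log Z=O(n^{2/3}\log^2n)$, and the adversary of Lemma 2 runs in time $2^{o(n^{0.7})}$. Adding $\iota\Delta$ to a sample turns it into a real or a uniform answer, so Assumption 2 gives $\eta\le2^{-n^{0.7}}$. Again all three terms in Lemma 2 tend to zero. Since $K^2=\log_2^3H$, the claim follows from (5). $\square$

## 4 A convex method that matches the bound

We now show that the order $\epsilon H^2$ is attainable. The method is a penalized form of the approximate linear program of de Farias and Van Roy [6]. Its objective is weighted by the occupancy of the current greedy policy, an idea discussed in [6, 15]. We allow a lookahead of depth $d$, in order to see how the constant depends on the running time.

**Theorem 3.** *For every fixed integer $d\ge1$ there is an agent that runs in time $Z^{O(d)}$ and has loss at most $3\epsilon H/(1-\gamma^d)$ on every problem. This equals $3\epsilon H^2$ for $d=1$, and is at most $6\epsilon H^2/d$ when $H\ge d$.*

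*Proof.* Append a constant feature, and write $Q_w$ for the resulting linear function. Restrict $w$ to the ball of radius $B'=B+2H$. This ball contains a point $\bar w$ with
$$Q_{\bar w}=\Phi w^\circ+\epsilon\,\frac{1+\gamma^d}{1-\gamma^d}.$$
The operator $\mathcal T^d$ is a $\gamma^d$-contraction and scales added constants by $\gamma^d$. Hence $\mathcal T^dQ_{\bar w}\le Q_{\bar w}$, and also $Q_{\bar w}\le Q^\star+2\epsilon/(1-\gamma^d)$. For a policy $\pi$, define the convex function
$$\mathcal L_\pi(w)=\mathbf E_{\mu_\pi}Q_w+CH\,\mathbf E_{s\sim\nu}\max_a\big((\mathcal T^dQ_w-Q_w)(s,a)\big)_+ .$$

Let $\pi$ be greedy for $Q_w$. Then
$$\frac{J(\pi^\star)-J(\pi)}H=\mathbf E_{\mu_\pi}[V^\star(s)-Q^\star(s,a)]\le\mathbf E_{\mu_\pi}\big[(Q^\star-Q_w)(s,\pi^\star(s))\big]+\mathbf E_{\mu_\pi}[Q_w-Q^\star].$$
If $P^\star$ is the transition matrix of $\pi^\star$ on state-action pairs, then
$$Q^\star-Q_w\le(\mathcal T^dQ_w-Q_w)+(\gamma P^\star)^d(Q^\star-Q_w).$$
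Iterate this inequality, and apply coverage to the policies that follow $\pi$ and then switch to $\pi^\star$. This bounds the first expectation on the right by the penalty term of $\mathcal L_\pi(w)$. The penalty vanishes at $\bar w$, so
$$\frac{J(\pi^\star)-J(\pi)}H\le\mathcal L_\pi(w)-\mathcal L_\pi(\bar w)+\frac{2\epsilon}{1-\gamma^d}.\tag{6}$$

Now run $N$ steps of projected subgradient descent from $w_1=0$. At step $t$, let $\pi_t$ be greedy for $Q_{w_t}$. Form an estimate $\hat{\mathcal L}_t$ of $\mathcal L_{\pi_t}$ from three ingredients:

- one pair from $\mu_{\pi_t}$, obtained by a rollout of geometric length;
- one state from $\nu$;
- a sampled lookahead tree of depth $d$ at that state, with $N$ successors for each action [13].

The function $\hat{\mathcal L}_t$ is convex and $5CH$-Lipschitz. The regret bound for online gradient descent [28], with step size $B'/(5CH\sqrt N)$, gives
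$$\frac1N\sum_t\big(\hat{\mathcal L}_t(w_t)-\hat{\mathcal L}_t(\bar w)\big)\le\frac{5CHB'}{\sqrt N}.$$

For fixed $w$, let $\zeta_i$ be the largest mean absolute error of the tree estimate of $\mathcal T^iQ_w$ at any pair. Then $\zeta_0=0$ and $\zeta_i\le|A|\zeta_{i-1}+(d+2B')/\sqrt N$. Both $w_t$ and $\bar w$ are fixed before the samples of step $t$ are drawn, so at either point the bias of $\hat{\mathcal L}_t$ is at most $CHd|A|^d(d+2B')/\sqrt N$. Consequently some $N=Z^{O(d)}$ makes the expected average of $\mathcal L_{\pi_t}(w_t)-\mathcal L_{\pi_t}(\bar w)$ at most $\epsilon/2$.

The agent follows $\pi_t$ for a uniformly chosen $t$. By (6), its loss is at most $2\epsilon H/(1-\gamma^d)+\epsilon H/2$. To bound the worst-case time, stop training if the total rollout length exceeds $4NH/\epsilon$. This has probability at most $\epsilon/4$, and so adds at most $\epsilon H/2$ to the loss. $\square$

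In particular, the constant $c_p$ in Theorem 2(a) must tend to zero as $p$ grows. Under Assumption 1, a larger polynomial budget improves the constant in front of $\epsilon H^2$, but never the power of $H$.

## 5 Conclusion

We have considered control with a simulator, a covering distribution, and linear features that approximate $Q^\star$ uniformly. Polynomially many samples contain enough information for a loss linear in the horizon. Under either of two cryptographic assumptions, extracting it takes superpolynomial time, and under the first the best efficient guarantee has order exactly $\epsilon H^2$. Distribution optimization may still stabilize TD methods for control, but under these assumptions it cannot efficiently give general features the linear bound that holds for state aggregation.

Our counterexamples use many actions, and their prize states remember the ticket that led to them. We leave open whether the second factor of $H$ is necessary with a fixed number of actions, or under the stronger coverage condition $P(\cdot|s,a)\le C\nu$.
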